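# A SHORT CONVERGENCE PROOF FOR THE FIXED POINT ITERATION IN BOUNDED VARIATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded variation denoising on a bounded domain $\Omega$ can be approximated by a problem on $L^2(\Omega)$, in which the gradient is replaced by a bounded linear operator $L_h$ and its length is smoothed with a parameter $\beta>0$. Radmoser, Scherzer and Schöberl proved that the lagged diffusivity fixed point iteration for this problem converges for every regularization parameter $\alpha>0$. We derive their theorem from *one* inequality, obtained by testing the equation for a single step and applying the Cauchy–Schwarz inequality. The proof needs no quadratic majorant, no derivative of the functional and no compactness argument. It also gives existence and uniqueness of the minimizer. The same inequality shows that each step multiplies the error in the function values by at most $(\kappa/(1+\kappa))^2$, where $\kappa=\alpha\|L_h\|^2/\beta$. No smaller one-step factor is valid for all data.

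**Key words.** Bounded variation regularization, image denoising, lagged diffusivity, Kačanov iteration

## 1. Introduction

In *denoising* one has to recover an image from a noisy observation $z\in L^2(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded domain. *Bounded variation regularization*, which goes back to Rudin, Osher and Fatemi [13], balances the distance to $z$ against the total variation of the reconstruction. We consider its approximation by the functional

$$f(u)=\frac12\|u-z\|^2+\alpha\int_\Omega\sqrt{|L_hu|^2+\beta^2}\,,\qquad u\in L^2(\Omega). \tag{1.1}$$

Throughout, $\alpha,\beta>0$ are fixed, $L_h:L^2(\Omega)\to L^2(\Omega)^d$ is an arbitrary bounded linear operator, and norms of functions are $L^2$-norms. The *lagged diffusivity* iteration of Vogel and Oman [15] starts from any $u_0\in L^2(\Omega)$ and determines $u_{n+1}$ from the linear equation

$$u_{n+1}+\alpha L_h^\star\left(\frac{L_hu_{n+1}}{\sqrt{|L_hu_n|^2+\beta^2}}\right)=z . \tag{1.2}$$

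This equation is uniquely solvable, since its operator is the identity plus a bounded, self-adjoint, nonnegative operator.

Dobson and Scherzer [5] proved conditional convergence of (1.2). For global convergence in finite dimensions we refer to [6, 4]. The main theorem of Radmoser, Scherzer and Schöberl [12, Theorem 2.2] states that $u_n$ converges in $L^2(\Omega)$ to the minimizer of $f$, with no further condition on $\alpha$, $\beta$ and $L_h$. Their proof uses a quadratic majorant, weak compactness, Fenchel duality, an auxiliary functional of two variables and second order Taylor expansions. In [12, Section 4] they also obtain a linear rate by enclosing $f$ between two quadratic functionals.

The shortest earlier proofs known to us are this enclosure argument and the argument for *Kačanov's method*, of which (1.2) is an instance. For the latter see [16, Theorem 25.L], [9, Proposition 2.1 and Theorem 2.5] and [8, Theorem 2.1]. Both consist of two separate parts. A quadratic majorant shows that $f$ decreases sufficiently. Then the derivative $f'$ and its strong monotonicity, or equivalently a quadratic minorant, bound the error by the length of the step. We keep this outline, but show that the two parts are instances of the same inequality, Lemma 2.1, whose proof is a single computation. Neither the majorant nor $f'$ has to be introduced.

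The ingredients have precedents. The case $v=u_n$ of Lemma 2.1 is a stationary form of the energy estimate for semi-implicit flows of Dziuk [7] and of Bartels, Diening and Nochetto [1]. The latter paper is the closest in technique. It also regards the smoothed length as a Euclidean length in $\mathbb R^{d+1}$ [1, Remark 4.2], and it estimates errors by a separate monotonicity argument [1, Proposition 4.1]. Inserting several comparison points into one inequality is familiar from proximal gradient, surrogate and Weiszfeld methods [3, 10, 2], where the inequality is derived from a majorant. A Cauchy sequence argument for Kačanov's method appears in [9].

Section 2 contains the complete convergence proof. The remaining sections are not needed for it. They show that the same inequality gives the stability result (Section 3), the convergence rates (Section 4) and the error estimate for the cascadic algorithm (Section 5) of [12], the last two with smaller constants.

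## 2. Convergence of the Fixed Point Iteration

We use the notation

$$s(v)=\sqrt{|L_hv|^2+\beta^2},\qquad s_n=s(u_n),\qquad d_n=\|u_{n+1}-u_n\|,\qquad \kappa=\frac{\alpha}{\beta}\|L_h\|^2 .$$

Note that $s(v)\in L^2(\Omega)$ and $s(v)\ge\beta$. At each point, $s(v)$ is the length of the vector $(L_hv,\beta)\in\mathbb R^{d+1}$. For two such vectors, the Cauchy–Schwarz inequality and the triangle inequality read

$$L_hw\cdot L_h(w-v)\ge s(w)\,\big(s(w)-s(v)\big),\qquad |s(w)-s(v)|\le|L_h(w-v)| . \tag{2.1}$$

The second inequality shows in particular that $f$ is continuous on $L^2(\Omega)$.

**LEMMA 2.1.** *For all $n\ge0$ and all $v\in L^2(\Omega)$,*

$$f(u_{n+1})+\frac12\|u_{n+1}-v\|^2\le f(v)+\alpha\int_\Omega\frac{(s_n-s_{n+1})\,(s_{n+1}-s(v))}{s_n}\,. \tag{2.2}$$

*Proof.* Testing (1.2) with $u_{n+1}-v$ and using the first inequality in (2.1), we get

$$\begin{aligned}
\tfrac12\|u_{n+1}-z\|^2-\tfrac12\|v-z\|^2+\tfrac12\|u_{n+1}-v\|^2
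&=\langle u_{n+1}-z,\,u_{n+1}-v\rangle\\
&=-\alpha\int_\Omega\frac{L_hu_{n+1}\cdot L_h(u_{n+1}-v)}{s_n}\\
&\le-\alpha\int_\Omega\frac{s_{n+1}}{s_n}\,\big(s_{n+1}-s(v)\big).
\end{aligned}$$

Now add $\alpha\int_\Omega(s_{n+1}-s(v))$ to both sides. □

**THEOREM 2.2.** *(Convergence) Let $\alpha,\beta>0$, let $L_h$ be bounded and linear, and let $z\in L^2(\Omega)$. Then $f$ has a unique minimizer $u_*$, which is also the unique fixed point of (1.2). For every $u_0\in L^2(\Omega)$ the iterates $u_n$ converge to $u_*$ in $L^2(\Omega)$.*

*Proof.* For $v=u_n$ the integrand in (2.2) is $-(s_n-s_{n+1})^2/s_n\le0$. Hence

$$\tfrac12d_n^2\le f(u_n)-f(u_{n+1}). \tag{2.3}$$

So $f(u_n)$ is nonincreasing, and $d_n\to0$ because $f\ge0$. For arbitrary $v$ we bound the integral in (2.2) using $s_n\ge\beta$ and the second inequality in (2.1):

$$f(u_{n+1})+\tfrac12\|u_{n+1}-v\|^2\le f(v)+\kappa\,d_n\,\|u_{n+1}-v\| . \tag{2.4}$$

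Take $v=u_m$ with $m>n$. Since $f(u_m)\le f(u_{n+1})$, we obtain $\|u_{n+1}-u_m\|\le2\kappa d_n$. Thus $\{u_n\}$ is a Cauchy sequence. Call its limit $u_*$. Letting $n\to\infty$ in (2.4) gives

$$f(u_*)+\tfrac12\|u_*-v\|^2\le f(v)\qquad\text{for all }v\in L^2(\Omega), \tag{2.5}$$

so $u_*$ is the unique minimizer of $f$.

If the iteration is started at $u_*$, then (2.3) forces $d_0=0$, so $u_*$ is a fixed point. Any fixed point generates a constant sequence, which converges to $u_*$ by what we have just shown. Hence there is no other fixed point. □

Since both terms of $f$ are continuous, we also have $\int_\Omega s_n\to\int_\Omega s(u_*)$, which is [12, Lemma 2.3].

## 3. Stability

Let $z^\delta\in L^2(\Omega)$ satisfy $\|z-z^\delta\|\le\delta$. We write $f^\delta$, $u_n^\delta$ and $u_*^\delta$ for the functional, the iterates and the minimizer belonging to $z^\delta$. The next estimate is the well-known nonexpansiveness of proximal maps [11], and it contains [12, Theorem 3.1].

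**THEOREM 3.1.** *(Stability) Under the assumptions of Theorem 2.2, $\|u_*-u_*^\delta\|\le\delta$.*

*Proof.* Apply (2.5) to $f$ with $v=u_*^\delta$, and to $f^\delta$ with $v=u_*$. In the sum the regularization terms cancel, and

$$\|u_*-u_*^\delta\|^2\le(f-f^\delta)(u_*^\delta)-(f-f^\delta)(u_*)=\langle z-z^\delta,\,u_*-u_*^\delta\rangle\le\delta\,\|u_*-u_*^\delta\| .\qquad\square$$

## 4. Convergence Rates

Put

$$E_n=f(u_n)-f(u_*),\qquad e_n=\|u_n-u_*\|,\qquad q=\frac{\kappa}{1+\kappa}<1 .$$

By (2.5) we have $\frac12e_n^2\le E_n$. In [12, Lemmas 4.1 and 4.2] it is shown that $E_{n+1}\le qE_n$. If we keep the integral that was discarded in (2.3), we obtain the square of this factor.

**THEOREM 4.1.** *(Rates) Under the assumptions of Theorem 2.2, for all $n\ge0$,*

$$E_{n+1}\le q^2E_n,\qquad e_n\le q^n\sqrt{2E_0},\qquad e_{n+1}\le\frac{\sqrt\kappa}{2}\,e_n .$$

*Proof.* Let $R=\alpha\int_\Omega(s_n-s_{n+1})^2/s_n$. By (2.1), $R\le\kappa d_n^2$. We insert $v=u_n$ and $v=u_*$ into (2.2), and in the second case we use the Cauchy–Schwarz inequality with weight $\alpha/s_n$ and (2.1). This gives

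$$R+\tfrac12d_n^2\le E_n-E_{n+1},\qquad E_{n+1}\le\sqrt{\kappa R}\;e_{n+1}-\tfrac12e_{n+1}^2\le\tfrac12\kappa R .$$

Therefore

$$(2\kappa+1)E_{n+1}\le\kappa^2R+\tfrac12\kappa R\le\kappa^2\big(R+\tfrac12d_n^2\big)\le\kappa^2(E_n-E_{n+1}),$$

which is the first assertion. The second follows from $\frac12e_n^2\le E_n\le q^{2n}E_0$.

For the third, take $v=u_*$ in (2.2) and use $(a-b)(b-c)\le\frac14(a-c)^2$:

$$e_{n+1}^2\le E_{n+1}+\tfrac12e_{n+1}^2\le\frac\alpha4\int_\Omega\frac{(s_n-s(u_*))^2}{s_n}\le\frac\kappa4\,e_n^2 .\qquad\square$$

The third estimate is a contraction of the error when $\kappa<4$. Its factor is at most half of the factor $\sqrt{\kappa(1+2\kappa)/(1+\kappa)}$ in [12, Theorem 4.3].

The number $q^2$ is also the exact worst-case factor of the gradient method with step size $1/(1+\kappa)$ on $1$-strongly convex functions with $(1+\kappa)$-Lipschitz gradient [14]. It cannot be lowered for (1.2) either.

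**THEOREM 4.2.** *(Sharpness for one step) Fix $\alpha,\beta>0$ and a bounded linear operator $L_h$, and let $u_0=0$. If a constant $c$ satisfies $E_1\le cE_0$ for all $z\in L^2(\Omega)$, then $c\ge q^2$.*

*Proof.* Let $M=\frac\alpha\beta L_h^\star L_h$ and $z=t\zeta$, where $\|\zeta\|=1$ and $t\to\infty$. Then $u_1=t(I+M)^{-1}\zeta$. The regularization term of $f$ is $O(t)$ at each of $u_0$, $u_1$ and $z$. In particular $0\le f(u_*)\le f(z)=O(t)$. Hence

$$E_0=\tfrac12t^2+O(t),\qquad E_1=\tfrac12t^2\,\|M(I+M)^{-1}\zeta\|^2+O(t).$$

Since $\zeta$ is arbitrary, $c\ge\|M(I+M)^{-1}\|^2$. The operator $M$ is self-adjoint and nonnegative with norm $\kappa$, so $\|M(I+M)^{-1}\|=q$ by the spectral theorem. □

Theorem 4.2 concerns a single step with the worst data. It makes no claim about the asymptotic rate for fixed $z$.

## 5. Cascadic Algorithm

The cascadic algorithm of [12] runs (1.2) with data $z^\delta$ for a succession of settings $(\alpha,\beta,L_h)$, and starts each level from the result of the preceding one. Theorem 2.2 allows any starting point, so it applies on every level. The following estimate tells us when a level may be stopped. It replaces the constant $2+\kappa$ of [12, Theorem 5.1] by $\kappa$.

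**THEOREM 5.1.** *(Error Estimate) On a level with fixed $\alpha,\beta>0$ and a fixed bounded linear operator $L_h$, for all $n\ge0$,*

$$\|u^\delta_{n+1}-u_*^\delta\|\le\kappa\,\|u^\delta_{n+1}-u^\delta_n\| .$$

*Proof.* The data are arbitrary, so we may omit the index $\delta$. By (2.5), and by (2.4) with $v=u_*$,

$$e_{n+1}^2\le E_{n+1}+\tfrac12e_{n+1}^2\le\kappa\,d_n\,e_{n+1}.\qquad\square$$

For $\delta>0$, the criterion $\kappa\|u_{n+1}^\delta-u_n^\delta\|\le\delta$ is met after finitely many steps. By Theorems 3.1 and 5.1, the iterate $u^\delta_{n+1}$ is then within $2\delta$ of the minimizer for exact data on that level.
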